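# PATHWISE STABILITY OF MAXIMUM LIKELIHOOD ESTIMATION FOR INFINITE-DIMENSIONAL LOCATION: SHARP WORST-CASE EXPONENTS FOR CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Tsirel'son [2], [3] proved that the maximum likelihood estimate (MLE) of a signal from a convex set, observed in white noise, responds to a small random change of the data as a Lipschitz function would. We determine how far this extends to changes that may depend on the data. For convex classes of signals with Hölder smoothness $s>1/2$, the critical exponent in the worst case is $\min(1,(2s+1)/4)$, and no choice of measurable seminorm on the data improves it. Thus smoothness greater than $1/2$ suffices for Tsirel'son's theorem, but a pathwise Lipschitz condition is guaranteed only for smoothness greater than $3/2$.

We use the notation of [1]–[3], written in coordinates. Here $E=\mathbb R^\infty$, $E_0=\ell^2$, the vector $\zeta$ has the standard Gaussian law $\gamma$, and $\gamma_{\theta,\sigma}$ is the law of $\theta+\sigma\zeta$. We also write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. Put $\mathcal M_1(V)=\mathbf E\sup_{\theta\in V}\langle\theta,\zeta\rangle$.

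The set $V\subset E_0$ is convex and GC-compact. This means that it is compact, and that the series $\langle\theta,x\rangle=\sum\theta_nx_n$ converges uniformly on $V$ for all $x$ in a linear subspace $E_V\supset E_0$ of full measure. For $x\in E_V$, the MLE $\hat\theta(x)$ is the unique point attaining
$$\varphi(x)=\max_{\theta\in V}\big(\langle\theta,x\rangle-\tfrac12\|\theta\|^2\big).$$

Let $\xi_1,\xi_2$ be $\rho$-correlated with law $\gamma_{\theta,\sigma}$, $\theta\in V$. For $\rho$ sufficiently close to $1$, Theorems 2 and 4 of [2], proved in [3], give
$$\mathbf P\Big\{\|\hat\theta(\xi_1)-\hat\theta(\xi_2)\|\ge 3\sqrt{\sigma(1-\rho)(\sigma u+2\mathcal M_1(V))}\Big\}\le e^{-u}.\tag{1}$$

A *measurable seminorm* is a measurable function $q:E\to[0,\infty]$ such that $\{q<\infty\}$ is a linear subspace of full measure on which $q$ is a seminorm. The uniform norm of the observed trajectory is an example. Every such $q$ is integrable and is finite on $E_0$. (For this, and for the Sudakov, concentration and contraction inequalities, see [4], [5].) The distance $q(\xi_1-\xi_2)$ scales as $\sqrt{1-\rho}$, so (1) is a Lipschitz condition along random pairs.

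For arbitrary pairs, strong concavity of the log-likelihood gives
$$B(x,h):=\varphi(x+h)-\varphi(x)-\langle\hat\theta(x),h\rangle\ge\tfrac12\|\hat\theta(x+h)-\hat\theta(x)\|^2.\tag{2}$$
Exchanging the two points and adding, we obtain, as in [3, formula (5)],
$$\|\hat\theta(x+h)-\hat\theta(x)\|^2\le\langle\hat\theta(x+h)-\hat\theta(x),h\rangle\le p(h):=\sup_{\theta,\theta'\in V}\langle\theta-\theta',h\rangle.\tag{3}$$
This is a Hölder condition of order $1/2$ in the measurable seminorm $p$. Our subject is the gap between (1) and (3).

Call the MLE *$\alpha$-stable* if there are a measurable seminorm $q$ and a positive measurable function $L$, finite $\gamma_{\theta,\sigma}$-a.e. for all $\theta\in E_0$ and $\sigma>0$, such that whenever $L(x)<\infty$,
$$\|\hat\theta(y)-\hat\theta(x)\|\le L(x)\,q(y-x)^\alpha\qquad\text{for all }y\in E_V.$$
Say that the MLE *has modulus $\omega$ nowhere* if, for every measurable seminorm $q$ and all $\theta\in E_0$, $\sigma>0$, $L<\infty$, each measurable set $A\subset E_V$ with $\gamma_{\theta,\sigma}(A)>0$ contains points $x,y$ with $q(x-y)<\infty$ and
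$$\|\hat\theta(x)-\hat\theta(y)\|>L\,\omega(q(x-y)).$$
For $\omega(t)=t^\alpha$ this rules out $\alpha$-stability, even if both points are confined to a prescribed set of positive measure.

Let $V^F$ be the projection of $V$ onto the orthogonal complement of a subspace $F\subset E_0$. Put
$$w_n(V)=\inf\{\mathcal M_1(V^F):\dim F\le n\}.$$
These are Gaussian approximation numbers; compare [6]. Throughout, $\kappa=1/(2\alpha-1)$.

**THEOREM 1.** *Let $V$ be a convex GC-compact set and $1/2<\alpha\le1$. The MLE is $\alpha$-stable provided that*
$$\sum_n w_n(V)^{\kappa}<\infty\quad(\text{for }\alpha<1),\qquad\sum_n\sqrt{w_n(V)/n}<\infty\quad(\text{for }\alpha=1).\tag{4}$$

**THEOREM 2.** *Let $\mu_1\ge\mu_2\ge\dots>0$, $\sum\mu_n<\infty$, and $\Pi=\{\theta:|\theta_n|\le\mu_n\text{ for all }n\}$. For $1/2<\alpha\le1$ consider the series*
$$\sum_n(n\mu_n)^\kappa\quad(\text{for }\alpha<1),\qquad\sum_n\sqrt{\mu_n}\quad(\text{for }\alpha=1).\tag{5}$$

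(a) *If it converges, the MLE is $\alpha$-stable for every convex compact $V\subset\Pi$.*

(b) *If it diverges, there is a convex compact $V\subset\Pi$ whose MLE has modulus $t^\alpha$ nowhere.*

**THEOREM 3.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)=o(\sqrt t)$ as $t\to0$. There is a convex GC-compact set whose MLE has modulus $\omega$ nowhere.*

All compact subsets of $\Pi$ are GC-compact, since $\sum\mu_n|\zeta_n|<\infty$ a.s. In particular, (1) holds in all these examples. Substituting a power sequence into Theorem 2 gives the following.

**COROLLARY 1.** *Let $\mu_n=n^{-s-1/2}$, $s>1/2$, and $1/2<\alpha\le1$. The MLE is $\alpha$-stable for every convex compact $V\subset\Pi$ if and only if $\alpha<(2s+1)/4$.*

In a smooth periodic wavelet basis this box lies between two balls of the Hölder–Zygmund class of order $s$ [7], which gives the assertion made at the outset. The sharpness concerns the worst convex subset of the box. We do not claim that (4) is necessary for an individual set.

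Later work on convex least squares controls the variance of the estimate and the spread of near-minimizers [8], and the fluctuations of its divergence [9]. The result closest to Theorem 1 is the Lusin-type theorem of Ambrosio, Bruè and Trevisan [10] for Sobolev functions on Gaussian spaces. With a suitable weighted Hilbert norm it offers another approach to the case $\alpha=1$, for pairs of typical points. We know of no earlier lower bounds of the kind in Theorems 2(b) and 3.

Three ingredients of the proofs are borrowed. Lemma 1 uses the sliding paraboloids of the Aleksandrov–Bakelman–Pucci method (see [11]). Lemma 4 uses the classical formula for a maximum with Gumbel perturbations (see [12]). The third is Tsirel'son's measure
$$\gamma_W(dx)=(2\pi)^{-d/2}\exp\big(-\tfrac12\operatorname{dist}^2(x,W)\big)\,dx$$
associated with a convex compact set $W\subset\mathbb R^d$. Its total mass is at most $\exp\mathcal M_1(W)$ [2, Corollary 1]. If $0\in W$, then $\gamma\le\gamma_W$, and hence for every measurable $A$,
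$$\gamma_W(A)\le\gamma(A)+\exp\mathcal M_1(W)-1.\tag{6}$$

The first lemma is finite-dimensional. It is needed for both the upper and the lower bounds.

**LEMMA 1.** *Let $f$ be a convex function on $\mathbb R^d$ whose gradient is Lipschitz and takes values in a convex compact set $W$. Put*
$$Q(x)=\sup_{h\ne0}\frac{2\big(f(x+h)-f(x)-\langle\nabla f(x),h\rangle\big)}{\|h\|^2}.$$
*Then $\gamma_{\theta,\sigma}\{Q>\Lambda\}\le2\mathcal M_1(W)/(\sigma\Lambda)$ for all $\theta\in\mathbb R^d$ and $\sigma,\Lambda>0$.*

*Proof.* Replacing $f(x)$ by $f(\theta+\sigma x)/(\sigma^2\Lambda)$ and subtracting a linear function, we may take $\theta=0$, $\sigma=\Lambda=1$ and $0\in W$. Let $A=\{Q\le1\}$ and $T(x)=x-\nabla f(x)$.

For any $z$, the function $f(x)-\frac12\|x-z\|^2$ attains its maximum. A maximum point belongs to $A$ and satisfies $T(x)=z$. Hence $T(A)=\mathbb R^d$.

Almost everywhere on $A$ we have $0\le D^2f\le I$, so $0\le\det DT\le1$. Also $\|T(x)\|\ge\operatorname{dist}(x,W)$. The area formula gives
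$$1\le(2\pi)^{-d/2}\int_Ae^{-\|T(x)\|^2/2}\,dx\le\gamma_W(A).$$
By (6), $\gamma(A^c)\le\exp\mathcal M_1(W)-1$. It remains to use $\min(1,e^t-1)\le2t$. ∎

Now let $\{0\}=G_0\subset G_1\subset\cdots$ be finite-dimensional subspaces of $E_0$, and put $m_j=\mathcal M_1(V^{G_j})$. Extend the projectors $P_j$ onto $G_j\ominus G_{j-1}$ to measurable linear operators on a common subspace $E'\subset E_V$ of full measure. The seminorm
$$p_j(h)=p(h-P_1h-\dots-P_jh)$$
has integral $2m_j$ with respect to $\gamma$.

**LEMMA 2.** *There are measurable functions $Q_j\ge0$ such that $\gamma_{\theta,\sigma}\{Q_j>\Lambda\}\le2m_{j-1}/(\sigma\Lambda)$ for all $\theta\in E_0$, $\sigma,\Lambda>0$, and such that for all $x,h\in E'$ and $J\ge1$,*
$$\|\hat\theta(x+h)-\hat\theta(x)\|\le\sum_{j\le J}\sqrt{Q_j(x)}\,\|P_jh\|+\sqrt{p_J(h)}.\tag{7}$$

*Proof.* Let $Q_j(x)$ be the supremum of $2B(x,h)/\|h\|^2$ over nonzero $h\in G_j\ominus G_{j-1}$, or zero if this subspace is trivial. On each translate of the subspace, $\varphi$ is convex with gradient $P_j\hat\theta$, which is Lipschitz by (3). Orthogonal projection does not increase $\mathcal M_1$, so $\mathcal M_1(P_jV)\le m_{j-1}$. Lemma 1 and Fubini's theorem give the tail bound.

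The function $B(x,\cdot)$ is convex. For positive $t_1,\dots,t_J$ with sum $1$, therefore,
$$2B\Big(x,\sum_{j\le J}P_jh\Big)\le2\sum_{j\le J}t_jB(x,P_jh/t_j)\le\sum_{j\le J}\frac{Q_j(x)\|P_jh\|^2}{t_j}.$$
The infimum of the right side is the square of the sum in (7). Use (2) to pass from $x$ to $x+\sum_{j\le J}P_jh$, and (3) to pass from there to $x+h$. ∎

*Proof of Theorem 1.* If $\dim G_j\le n_j$ and $n_j\ge j$, concentration gives $\mathbf P\{\|P_j\zeta\|>2\sqrt{n_j}\}\le e^{-j/2}$. Hence $\sup_j\|P_j\zeta\|/\sqrt{n_j}<\infty$ a.s. The seminorms below are taken to be infinite outside $E'$.

*First step: $\alpha=1$.* Choose $F_j$ with $\dim F_j\le2^{j-1}$ and $\mathcal M_1(V^{F_j})\le w_{2^{j-1}}(V)+4^{-j}$. Put $G_j=F_1+\dots+F_j$. Then $\dim G_j\le2^j$, and (4) gives $\sum\sqrt{2^jm_{j-1}}<\infty$. Thus
$$q(h)=\sup_j2^{-j/2}\|P_jh\|+\sum_jp_j(h)$$
is a measurable seminorm.

The tail bound in Lemma 2 gives $\int\sqrt{Q_j}\,d\gamma_{\theta,\sigma}\le2\sqrt{2m_{j-1}/\sigma}$. Hence $L=1+\sum\sqrt{2^jQ_j}$ is finite almost everywhere. If $q(h)<\infty$, then $p_J(h)\to0$, and we let $J\to\infty$ in (7).

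*Second step: the seminorm for $\alpha<1$.* Let $d_j$ be the number of $n\ge0$ with $w_n(V)\ge2^{-j}$. By (4), $\sum d_j2^{-j\kappa}<\infty$. Choose $F_j$ with $\dim F_j\le d_j$ and $\mathcal M_1(V^{F_j})\le2^{-j}$.

Enlarge $F_j$ by adjoining, $j$ times in succession, a point of $V$ farthest from the current subspace. Let $r_j$ be the largest distance that remains. The original set $V^{F_j}$ contains $j+1$ points at mutual distances at least $r_j$. By Sudakov's inequality, $r_j\le C2^{-j}/\sqrt{\log(j+1)}$, with $C$ absolute.

Let $G_j$ be the sum of the first $j$ enlarged subspaces. Its dimension is at most $n_j=\sum_{i\le j}(d_i+i)$, and $\sum n_j2^{-j\kappa}<\infty$.

The function $2^jp_j$ has mean at most $2$, and its Lipschitz constant along $E_0$ is at most $2C/\sqrt{\log(j+1)}$. By concentration, $\sum_j\mathbf P\{2^jp_j(\zeta)>t\}<\infty$ for large $t$. Therefore
$$q(h)=\sup_j\|P_jh\|/\sqrt{n_j}+\sup_j2^jp_j(h)$$
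is a measurable seminorm.

*Third step.* By Lemma 2,
$$\sum_j\gamma_{\theta,\sigma}\{n_jQ_j>2^{j(\kappa-1)}\}\le\frac2\sigma\sum_jm_{j-1}n_j2^{-j(\kappa-1)}<\infty.$$
So $\sup_j2^{-j(\kappa-1)}n_jQ_j$ is finite almost everywhere. Since $\kappa>1$, inequality (7) becomes
$$\|\hat\theta(x+h)-\hat\theta(x)\|\le L_1(x)\,q(h)\,2^{J(\kappa-1)/2}+\sqrt{2^{-J}q(h)},$$
with $L_1$ measurable and finite almost everywhere.

For $0<q(h)<1$, choose $J$ so that $2^{-J}$ is within a factor of two of $q(h)^{1/\kappa}$. Both terms are then of order $q(h)^{(\kappa+1)/(2\kappa)}=q(h)^\alpha$. For $q(h)=0$ let $J\to\infty$, and for $q(h)\ge1$ use the boundedness of $V$. ∎

The next three lemmas provide the examples. We shall construct a polytope whose vertices are labelled by words of signs. Slight rotations of many pairs of coordinates, each in a direction chosen from the data, together change the winning word. This makes the estimate jump in one further plane, where the edges are much longer.

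Identify the plane with $\mathbb C$. For an even integer $N\ge2$, put
$$U^+=\{N^2e^{2\pi ik/N}:0\le k<N\},\qquad U^-=e^{\pi i/N}U^+.$$
Let $h^\pm$ be their support functions, and let $g=(h^+-h^-)/2$. The rays through $U^+\cup U^-$ divide the plane into $2N$ open sectors. For $z=|z|e^{i\psi}$ and $|t|N\le1/4$, define
$$R_tz=z\exp(-it\sin N\psi).$$

**LEMMA 3.** (a) *In each sector, $h^+$ and $h^-$ are attained at two fixed points, whose distance lies between $2N$ and $\pi N$. The function $g$ is even, $|g(z)|\le3|z|$, and $2g$ is $\pi N$-Lipschitz.*

(b) *The mapping $R_t$ is odd, preserves $|z|$ and each sector, and has Jacobian at least $1-|t|N$. Moreover, $|R_tz-z|\le|t||z|$, and $R_t-I$ is $2|t|N$-Lipschitz.*

(c) *For $b=\pm1$ and $0<\varepsilon N\le1/4$,*
$$\varepsilon N|z|\,|\sin N\psi|\le b\big(g(R_{b\varepsilon}z)-g(z)\big)\le2\varepsilon N|z|.\tag{8}$$

*Proof.* The two points lie on the bounding rays of the sector. Their distance is $2N^2\sin(\pi/2N)$, and their difference is the gradient of $2g$. The symmetries hold because $N$ is even.

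Define $\beta\in[0,\pi]$ by $\cos\beta=\cos N\psi$. Then
$$g=\frac{N^2|z|}2\Big(\cos\frac\beta N-\cos\frac{\pi-\beta}N\Big),$$
$$-\frac{\partial g}{\partial\beta}=\frac{N|z|}2\Big(\sin\frac\beta N+\sin\frac{\pi-\beta}N\Big)\in\Big[|z|,\frac\pi2|z|\Big].$$
Since $g=0$ at $\beta=\pi/2$, we get $|g|\le3|z|$. The mapping $R_t$ preserves each sector and replaces $\beta$ by $\beta-tN\sin\beta$, which gives (8).

The Jacobian is $1-tN\cos N\psi$. The differential of $R_t-I$ is the sum of multiplication by $\exp(-it\sin N\psi)-1$ and an operator of norm at most $|t|N$. This gives the rest of (b). ∎

Fix $n\ge2$, even integers $N_0,\dots,N_n\ge2$, and $0<\delta\le1/4$. Put
$$\varepsilon=\delta/(N_1+\dots+N_n).$$
For $x=(z_0,\dots,z_n,u)\in\mathbb C^{n+1}\times\mathbb R^n$, let $\tau=n^{-1}\sum|u_i|$. In the $i$th plane we use the objects of Lemma 3 with $N=N_i$.

To the words $b\in\{-1,1\}^{n+1}$ attach independent Gumbel variables $\Gamma_b$, so that $\mathbf P\{\Gamma_b\le t\}=\exp(-e^{-t})$. Define
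$$S_b(x)=\sum_{i=0}^nb_ig_i(z_i)+\tau\Gamma_b,\qquad H(x)=\max_{b_0=1}S_b(x)-\max_{b_0=-1}S_b(x).$$
Let $b(x)$ be the word attaining the first maximum, and let $\ell(x)$ be its lead over the other words with $b_0=1$. Let $\Phi_b$ replace $z_i$ by $R_{b_i\varepsilon}z_i$ for $1\le i\le n$, leaving $z_0$ and $u$ unchanged. Write $\Phi x=\Phi_{b(x)}x$.

With $b=b(x)$, put $\Delta_i=b_i(g_i(R_{b_i\varepsilon}z_i)-g_i(z_i))\ge0$ for $i\ge1$. Passing from $x$ to $\Phi x$ adds $\sum_{i\ge1}b_i'b_i\Delta_i$ to $S_{b'}$, and this is largest for $b'=b$. Hence, whenever $\ell(x)>0$,
$$b(\Phi x)=b(x),\qquad\ell(\Phi x)\ge\ell(x),\qquad0\le H(\Phi x)-H(x)\le2\sum\Delta_i.\tag{9}$$

**LEMMA 4.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $x$ be standard Gaussian and independent of the $\Gamma_b$, and put*
$$\mathcal F=\{x:\ -40\delta\le H(x)<0<H(\Phi x)\le40\delta,\ \ \ell(x)\ge c_1\delta\}.$$
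*Then, for $|z_0|\le1$,*
$$\mathbf P\{x\in\mathcal F\mid z_0\}\ge c_1\delta,\qquad\mathbf P\{|H(x)|\le42\delta\mid z_0\}\le\delta/c_1.$$

*Proof. First step.* For fixed real numbers $t_b$, the variable
$$\max_b(t_b+\Gamma_b)-\log\sum_be^{t_b}$$
is again Gumbel. It is independent of the maximizing index, whose probabilities are proportional to $e^{t_b}$.

Fix $x$ with $\tau>0$, and put $Z(x)=\prod_{i\ge1}2\cosh(g_i(z_i)/\tau)$. The point $\Phi x$ depends only on the $\Gamma_b$ with $b_0=1$, and only through $b(x)$. Given $b(x)$, the variables $H(x)$ and $H(\Phi x)$ therefore have the respective laws of
$$2g_0(z_0)+\tau\chi\qquad\text{and}\qquad2g_0(z_0)+D+\tau\chi.\tag{10}$$
Here $\chi$ is a difference of two independent Gumbel variables, with density $1/(4\cosh^2(t/2))$, and
$$D=\sum\Delta_i-\tau\log\frac{Z(\Phi x)}{Z(x)}\ge\sum\Delta_i\Big(1-\tanh\frac{3|z_i|}\tau\Big).$$

In particular, $\mathbf P\{|H(x)|\le42\delta\mid x\}\le21\delta/\tau$. By Jensen's inequality, $\mathbf E\tau^{-1}\le\mathbf E\,2/(|u_1|+|u_2|)<\infty$. This proves the second estimate for small $c_1$.

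*Second step.* Consider the following three conditions, with sums over $i\ge1$:

- $1/2\le\tau\le1$;
- $\sum N_i|z_i|\le10\sum N_i$;
- the indices with $1\le|z_i|\le2$ and $|\sin N_i\psi_i|\ge1/2$ carry at least a tenth of $\sum N_i$.

An index is of the kind described with probability $\frac23(e^{-1/2}-e^{-2})>0.31$. So the third condition has probability at least $(0.31-0.1)/0.9>0.23$. The second fails with probability less than $0.13$, by Markov's inequality. The first is independent of the other two, and its probability is positive and tends to $1$ as $n\to\infty$. Thus all three hold with probability bounded below by an absolute positive constant.

Fix $x$ satisfying these conditions and $|z_0|\le1$. By (8),
$$2\sum\Delta_i\le40\delta,\qquad D\ge(1-\tanh12)\,\delta/20.$$
Since $|2g_0(z_0)|\le6$, formula (10) gives, with an absolute $c>0$,
$$\mathbf P\{H(x)<0<H(\Phi x)\}\ge\mathbf P\{H(\Phi x)>0\}-\mathbf P\{H(x)\ge0\}\ge c\delta.$$
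By (9), on this event both values of $H$ lie in $[-40\delta,40\delta]$.

Finally, let $p_b=\mathbf P\{b(x)=b\}$. A word leads by more than $\tau t$ exactly when it still wins after its score is lowered by $\tau t$. Hence, for $t\ge0$,
$$\mathbf P\{\ell(x)>\tau t\}=\sum_b\frac{p_be^{-t}}{p_be^{-t}+1-p_b}\ge e^{-t}.$$
So $\mathbf P\{\ell(x)<c_1\delta\}\le2c_1\delta$, and $\mathbf P\{x\in\mathcal F\}\ge(c-2c_1)\delta$ for our fixed $x$. Integrate and take $c_1$ small enough. ∎

A *block* is a collection $(n;N_1,\dots,N_n;a,\delta)$, where the $N_i\ge2$ are even and $a,\delta>0$. As before, $\varepsilon=\delta/\sum N_i$. To reach the exact condition (5) for $\alpha<1$, we let many blocks share the plane $z_0$.

**LEMMA 5.** *There are absolute constants $\delta_0,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and let finitely many blocks, indexed by $j$, satisfy*
$$\frac{\delta_0}2\le\sum_j\delta_j\le\delta_0,\qquad\sum_je^{-n_j}\le\eta_0,\qquad a_j\sum_{i=1}^{n_j}N_{ji}^2\le\frac{\eta\delta_j}2.\tag{11}$$
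*Then there is a convex polytope $W$ in $\mathbb R^d=\mathbb C\times\prod_j(\mathbb C^{n_j}\times\mathbb R^{n_j})$ such that:*

(a) *Its points satisfy $|z_0|\le\eta$, $|z_{ji}|\le a_jN_{ji}^2$ and $|u_{ji}|\le3a_j$.*

(b) *Let $0<\lambda\le1$, and let $\pi$ be the nearest-point mapping onto $\lambda W$. For every seminorm $q$ on $\mathbb R^d$ with $\int q\,d\gamma\le1$, and every measurable $A$ with $\gamma(A)\ge1-\eta_0$, there are $X,Y\in A$ and an index $j$ with*
$$q(X-Y)\le\varepsilon_j/\eta_0,\qquad\|\pi(X)-\pi(Y)\|\ge\lambda\sqrt{a_j\eta\delta_j/8}.$$

*Proof.* Put
$$\delta_0=c_1/4,\qquad c_2=(1-e^{-1/2})c_1\delta_0/8,\qquad\eta_0=c_2/50.$$
In particular, (11) implies $n_j\ge2$.

*First step: the polytope.* Let $N_{j0}$ be the largest even integer with $a_jN_{j0}^2\le\eta\delta_j/2$. By (11), $N_{j0}\ge2$. With $K_j=\sum_{i=0}^{n_j}N_{ji}^2$, we have
$$a_jN_{j0}^2\ge\eta\delta_j/8,\qquad4n_j\le K_j\le\eta\delta_j/a_j.\tag{12}$$
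Number the blocks so that $a_j\sqrt{K_j}$ is nonincreasing.

Take independent Gumbel families $(\Gamma_{jb})_b$. Form $S_{jb}$, $H_j$, $\Phi_j$ and $\mathcal F_j$ as above, from the coordinates of block $j$ and the common coordinate $z_0$. The sets
$$\mathcal E_j=\{x\in\mathcal F_j:\ |H_k(x)|>42\delta_k\text{ for all }k<j\}$$
are disjoint. Let $\mathcal E$ be their union. The blocks are independent given $z_0$, so Lemma 4 gives
$$\mathbf E\,\gamma(\mathcal E)\ge(1-e^{-1/2})\sum_jc_1\delta_j\Big(1-\frac{\delta_0}{c_1}\Big)\ge2c_2.$$
The probability that some $\Gamma_{jb}$ lies outside $[-n_j,2n_j]$ is at most
$$\sum_j2^{n_j+1}\big(e^{-2n_j}+\exp(-e^{n_j})\big)\le4\sum_je^{-n_j}\le c_2.$$
We can therefore fix values $\Gamma_{jb}\in[-n_j,2n_j]$ for which $\gamma(\mathcal E)\ge c_2$.

In the coordinates of block $j$ together with $z_0$, define
$$W_j=a_j\operatorname{conv}\bigcup_b\Big(U_{j0}^{b_0}\times\dots\times U_{jn_j}^{b_{n_j}}\times\big(1+\Gamma_{jb}/n_j\big)\{-1,1\}^{n_j}\Big).$$
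Let $W$ be the Minkowski sum of the $W_j$. It is symmetric about $0$ and satisfies (a). By (12),
$$\mathcal M_1(W)\le\sum_ja_j\big(1.3K_j+2.4n_j\big)\le2\sum_ja_jK_j\le\eta.$$

The support function of the product indexed by $b$ equals $S_{jb}$ plus a term independent of $b$. Remove from $\mathcal E$ the null set on which two scores of a block coincide, some $u_{ji}$ vanishes, or some planar coordinate lies on a boundary ray. For each remaining $x$, the form $\langle\cdot,x\rangle$ has a unique maximum point $v(x)$ on $W$.

Let $x\in\mathcal E_j$ and $y=\Phi_jx$. By (9), $v(y)$ is also unique. Only the summand $W_j$ contributes to $v(y)-v(x)$. By Lemma 3, its contribution in plane $i$ has length between $2a_jN_{ji}$ and $\pi a_jN_{ji}$ if the $i$th sign of the winning word changes, and is zero otherwise. The zeroth sign does change, since $H_j(x)<0<H_j(y)$. The contribution in $u_j$ has length at most $3a_j\sqrt{n_j}$. As $\pi^2K_j+9n_j\le16K_j$,
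$$2a_jN_{j0}\le\|v(y)-v(x)\|\le4a_j\sqrt{K_j}.\tag{13}$$
The same estimate shows that all differences $S_{kb}-S_{kb'}$, and hence also $H_k$, are $4\sqrt{K_k}$-Lipschitz.

*Second step: the two observations and their laws.* For $x\in\mathcal E_j$ and $y=\Phi_jx$, put
$$X=x+\lambda v(x),\qquad Y=y+\lambda v(x),\qquad Y'=y+\lambda v(y).$$
Then $\pi(X)=\lambda v(x)$ and $\pi(Y')=\lambda v(y)$. In particular $x=X-\pi(X)$, so $x\mapsto X$ is one-to-one. We show that $x\mapsto Y$ is one-to-one on $\mathcal E$ as well.

Let $\tilde y=Y-\pi(Y)$. The mapping $I-\pi$ is $1$-Lipschitz and sends $Y'$ to $y$. By (13) and the ordering of the blocks,
$$\|\tilde y-y\|\le\|Y-Y'\|\le4a_k\sqrt{K_k}\qquad(k\le j).$$
For $k\le j$, each difference $S_{kb}-S_{kb'}$ thus changes between $y$ and $\tilde y$ by at most
$$16a_kK_k\le16\eta\delta_k<c_1\delta_k,$$
and so does $H_k$. Also $H_k(y)=H_k(x)$ for $k\ne j$. It follows that $j$ is the least $k$ with $|H_k(\tilde y)|\le41\delta_k$.

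By (9), the word $b=b(x)$ of block $j$ leads at $y$ by at least $c_1\delta_j$, so it equals $b(\tilde y)$. Thus $Y$ determines $j$ and $b$. Given these,
$$Y=X+(\Phi_{jb}-I)(X-\pi(X)).$$
The second term is a $\frac12$-Lipschitz function of $X$ by Lemma 3(b), since $2\varepsilon_jN_{ji}\le2\delta_j\le\frac12$. So $Y$ determines $X$, and hence $x$.

Split $\mathcal E$ into finitely many pieces on which $j$, $b$ and $v(x)$ are constant. On each piece, $x\mapsto Y$ has Jacobian at least $\prod_{i\ge1}(1-\varepsilon_jN_{ji})\ge1-\delta_j\ge\frac12$. Moreover, $\|x\|=\|y\|\ge\operatorname{dist}(Y,\lambda W)$. Changing variables and using (6), we obtain for every measurable set $A'$
$$\gamma\{x\in\mathcal E:Y\in A'\}\le2\gamma_{\lambda W}(A')\le2\gamma(A')+4\eta.\tag{14}$$
The same bound holds for $X$, which is a translation on each piece.

*Third step: the size of the perturbation.* Put $h=(Y-X)/\varepsilon_j$ on $\mathcal E_j$, and $h=0$ off $\mathcal E$. Its only nonzero components lie in the planes $z_{ji}$ with $i\ge1$, and
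$$|h_{ji}|\le|\operatorname{Re}z_{ji}|+|\operatorname{Im}z_{ji}|.$$
Changing the sign of one $z_{ji}$ preserves $\gamma$ and every $\mathcal E_k$. It changes the sign of $h_{ji}$ and no other component of $h$.

Write $h=h'+h''$, separating real and imaginary parts. Let $e_{ji}$ be the basis vectors of the real parts, and let $\pm$ denote independent random signs. By this symmetry and the contraction principle,
$$\int q(h')\,d\gamma\le\mathbf E\,q\Big(\sum\pm\big(|\operatorname{Re}z_{ji}|+|\operatorname{Im}z_{ji}|\big)e_{ji}\Big)\le2\,\mathbf E\,q\Big(\sum(\operatorname{Re}z_{ji})e_{ji}\Big)\le2.$$
The same holds for $h''$. Hence $\gamma\{q(h)>1/\eta_0\}\le4\eta_0$.

*Fourth step: the jump.* Apply Lemma 1 to the function $\varphi$ of the set $\lambda W$, whose gradient is $\pi$. It gives $\gamma\{Q>1/4\}\le8\eta$. The set $A'=A^c\cup\{Q>1/4\}$ thus has measure at most $9\eta_0$.

By (14) and the third step, the points $x\in\mathcal E$ with $X\in A'$, $Y\in A'$ or $q(h)>1/\eta_0$ have total measure at most $48\eta_0<c_2$. Take any other $x\in\mathcal E$, say $x\in\mathcal E_j$. Then $X,Y\in A$ and $q(X-Y)\le\varepsilon_j/\eta_0$.

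Since $Q(Y)\le1/4$, inequality (2) gives $\|\pi(Y')-\pi(Y)\|\le\frac12\|Y'-Y\|$. On the other hand, $\pi(Y')-\pi(X)=Y'-Y$. By (13) and (12),
$$\|\pi(Y)-\pi(X)\|\ge\tfrac12\|Y'-Y\|\ge\lambda a_jN_{j0}\ge\lambda\sqrt{a_j\eta\delta_j/8}.\qquad∎$$

*Remark 1.* The vector $Y-X$ comes from rotating pairs of coordinates through angles of at most $\varepsilon_j$. The directions of rotation depend on the data, but the law of this vector has the sign symmetries of fresh noise. This is why no seminorm can make it large.

*Proof of Theorem 2.* For $V\subset\Pi$ we have $w_n(V)\le T_n:=\sum_{i>n}\mu_i$. Hardy's inequality [13, Theorem 331] gives $\sum_{n\ge1}T_n^\kappa\le\kappa^\kappa\sum(n\mu_n)^\kappa$ for $\kappa>1$. Also,
$$\sum_j\sqrt{2^jT_{2^j}}\le\sum_j2^{j/2}\sum_{k\ge j}\sqrt{2^k\mu_{2^k}}\le4\sum_k2^k\sqrt{\mu_{2^k}}.$$
These estimates, with Cauchy condensation when $\alpha=1$, show that convergence of (5) implies (4). So (a) follows from Theorem 1. We now prove (b), writing $\omega(t)=t^\alpha$.

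*First step.* Suppose that for each $r=1,2,\dots$ we have chosen $\eta$ and a family of blocks satisfying (11) and
$$\sqrt{a_j\eta\delta_j/8}>r^2\omega(r\varepsilon_j)\qquad\text{for every block of the family.}\tag{15}$$
Let $W^{(r)}$ be the polytope from Lemma 5. Place the sets $W^{(r)}/r$ on successive disjoint finite sets of coordinates $I_r$. Let $V$ be their product, with all other coordinates zero, and suppose that $V$ lies in a box with summable sides. Then $V$ is convex and GC-compact. On $I_r$, its MLE is the nearest-point mapping onto $W^{(r)}/r$.

We claim that this MLE has modulus $\omega$ nowhere. Let $q,\theta,\sigma,L,A$ be given. By the Cameron–Martin theorem, $\gamma(A/\sigma)>0$. Approximating $A/\sigma$ by a cylinder set, we see that for all large $r$ it has a section parallel to $\mathbb R^{I_r}$ of Gaussian measure at least $1-\eta_0$. By symmetry and convexity, the restriction of $q$ to $\mathbb R^{I_r}$ has Gaussian mean less than $C=1+\int q\,d\gamma$.

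For $r\ge1/\sigma$, apply Lemma 5(b) to this section, the seminorm $q/C$, and $\lambda=1/(r\sigma)$. Multiplying by $\sigma$, we obtain $x,y\in A$ with
$$q(x-y)\le\sigma C\varepsilon_j/\eta_0,\qquad\|\hat\theta(x)-\hat\theta(y)\|\ge r^{-1}\sqrt{a_j\eta\delta_j/8}>r\,\omega(r\varepsilon_j).$$
For $r\ge\max(L,\sigma C/\eta_0)$, the last quantity is at least $L\,\omega(q(x-y))$. This proves the claim.

It remains to choose the blocks so that $V\subset\Pi$. Suppose the stages before $r$ use only coordinates up to $\nu$. Put $z_0$ in positions $\nu+1,\nu+2$, and take $\eta=\min(\eta_0,\mu_{\nu+2})$.

*Second step: $\alpha=1$.* Use one block, with $\delta=\delta_0$. Choose $k$ such that $3k\ge\nu+2$ and $\sum_{i>k}\mu_{3i}\le\eta\delta_0/2$. For $1\le i\le n$, put $(z_i,u_i)$ in the three consecutive positions ending at $3(k+i)$.

Let $a=\mu_{3(k+n)}/4$, and let $N_i$ be the largest even integer with $aN_i^2\le\mu_{3(k+i)}$. By Lemma 5(a), the polytope fits in $\Pi$. Since (5) diverges,
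$$\sqrt a\sum_{i=1}^nN_i\ge\frac12\sum_{i=1}^n\sqrt{\mu_{3(k+i)}}\longrightarrow\infty\qquad(n\to\infty).$$
Condition (15) reads $\sqrt a\sum N_i>r^3\sqrt{8\delta_0/\eta}$. So both (11) and (15) hold for large $n$.

*Third step: $\alpha<1$.* For large $j$, form a block on the positions $4^j+1,\dots,4^{j+1}$, with
$$n_j=4^j,\qquad N_{ji}=2,\qquad a_j=\mu_{4^{j+1}}/4.$$
The bounds in Lemma 5(a) again keep us inside $\Pi$.

Put $t_j=4a_jn_j=4^j\mu_{4^{j+1}}$. Then $\sum t_j<\infty$. Since $n\mu_n\le16t_j$ for $4^{j+1}\le n<4^{j+2}$, divergence of (5) gives $\sum n_jt_j^\kappa=\infty$. Set
$$\delta_j=\min\Big(\frac{\delta_0}2,\ n_j\Big(\frac{\eta t_j}{32r^6}\Big)^\kappa\Big).$$
Then $\sum\delta_j=\infty$. Condition (15) holds because $\varepsilon_j=\delta_j/(2n_j)$ and
$$\frac{a_j\eta\delta_j}8=\frac{\eta t_j}{32}\cdot\frac{\delta_j}{n_j}\ge r^6\Big(\frac{\delta_j}{n_j}\Big)^{2\alpha}>r^4(r\varepsilon_j)^{2\alpha}.$$

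The last condition in (11) is $t_j\le\eta\delta_j/2$. The indices violating it contribute at most $(2/\eta)\sum t_j<\infty$ to $\sum\delta_j$, and we discard them. From the remaining indices, starting as far out as we wish, we can select finitely many whose $\delta_j$ have sum in $[\delta_0/2,\delta_0]$. Starting far enough out ensures that $4^j\ge\nu+2$ and $\sum e^{-n_j}\le\eta_0$. This gives (11) and completes stage $r$. ∎

*Remark 2.* Condition (4) is sharp for every prescribed rate of decay of $w_n$. Let $t_0\ge t_1\ge\cdots$ be positive, tend to zero, and violate (4). Its greatest convex minorant $T_n$ satisfies $T_n\ge t_{2n}/2$, by comparison with $k\mapsto t_{2n}(1-k/2n)_+$. So $T_n$ also violates (4).

Put $\mu_n=T_{n-1}-T_n$. By the estimates in the proof of Theorem 2(a), the series (5) diverges. Theorem 2(b) then gives a convex GC-compact set with $w_n(V)\le t_n$ for all $n$, whose MLE has modulus $t^\alpha$ nowhere.

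*Remark 3.* In the setting of Corollary 1, the usual deterministic argument gives a smaller exponent. Put $q(h)=\sup_n(n^{-1}\sum_{i\le n}h_i^2)^{1/2}$ and $e=\|\hat\theta(x+h)-\hat\theta(x)\|$. Then (3) gives
$$e^2\le q(h)\big(\sqrt n\,e+C_sn^{1/2-s}\big)$$
for every $n$. Optimizing over $n$ yields the exponent $2s/(2s+1)$, which is less than $\min(1,(2s+1)/4)$ for every $s>1/2$.

*Proof of Theorem 3.* The first step in the proof of Theorem 2(b) used only the monotonicity of $\omega$. At stage $r$ take $\eta=2^{-r}\eta_0$ and a single block with
$$\delta=\delta_0,\qquad N_i=2,\qquad a=\frac{\eta\delta_0}{8n}.$$
Condition (15) becomes
$$\frac{\eta\delta_0}{8\sqrt n}>r^2\,\omega\Big(\frac{r\delta_0}{2n}\Big).$$
Since $\omega(t)=o(\sqrt t)$, both this and (11) hold for large $n$. The bounds of Lemma 5(a), summed over the real coordinates of stage $r$, total $2\eta+11an\le3\cdot2^{-r}\eta_0$. Hence $V$ lies in a box with summable sides, and the first step applies. ∎
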